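# A Local Graph Limits Characterization of Sum-of-Squares Inference on Sparse Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the power of the constant-level sum-of-squares (SOS) hierarchy for labeling and inference problems on random $d$-regular graphs. Fan and Montanari conjectured informally that, on sparse random graphs, even semidefinite hierarchies exploit only local information. We prove a precise form of this conjecture for every $d\ge3$. Consider any objective that is a polynomial in the frequencies of labeled neighborhoods. As the graph size and then the level grow, its SOS value converges to its maximum over *Ramanujan processes* on the infinite tree. At every level, a local algorithm writes down feasible solutions approaching this value. It follows that SOS can refute a planted model exactly when the local limit of the model is not Ramanujan. For minimum bisection and maximum cut, no constant level improves the eigenvalue bound $2\sqrt{d-1}$ by more than $2$, and there is no asymptotic improvement at all if and only if $d-1$ is an odd square.

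## 1 Introduction

Many learning problems on large networks ask for a hidden labeling of the nodes. Two families of methods dominate their theory. Local algorithms, such as message passing and graph neural networks (GNNs), inspect a bounded neighborhood of each node. Semidefinite programs (SDPs) optimize over the whole graph, and the SOS hierarchy strengthens them by tracking every bounded set of nodes, however far apart.

On sparse random graphs the two families appear to share the same thresholds. Fan and Montanari (2016) proposed that non-local information "is not exploited even by sophisticated SDP hierarchies". They asked whether such programs can be approximately solved by local algorithms, and they analyzed the degree-two relaxation. Much less is known about the hierarchy. For maximum cut on random regular graphs, lower bounds close to the eigenvalue bound were, to our knowledge, known only up to SOS degree four, and at degree four only for large $d$ (Mohanty et al., 2020).

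We approach this question with an idea that Alimohammadi, Ruiz and Saberi (2023) used for training GNNs. They replace a large graph by its local limit, pose the optimization problem there, and relate it to finite graphs through *almost local* functions, which may depend on several independently sampled roots. We do the same for SOS. We identify a limit program on the tree and transfer both its solutions and its certificates to finite graphs.

The obstacle is that local convergence controls averages, whereas SOS feasibility requires a matrix of polynomial size to be positive in every direction. We overcome it in three steps. We first approximate a solution of the limit program by a process with rapidly decaying cumulants. We then copy these cumulants to the graph and reduce positivity to functions of a single cluster of nodes. Finally, we repair the remaining directions, which involve global averages, by a small random perturbation.

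**Summary.** We prove the following.

- The limit of the SOS hierarchy, for every polynomial in local statistics, is given by a program on the tree. This holds on all near-Ramanujan graphs of growing girth and on random regular graphs (Theorem 5.2 and Corollary 5.3).
- A local algorithm approaches this value at every constant level (Algorithm 1).
- There is an exact criterion for SOS to refute a planted model (Corollary 5.4).
- For bisection and cut, the eigenvalue bound is nearly the best that any constant level can certify, and we list the degrees at which it is exactly the best (Corollary 5.5).

## 2 Related Work

**SDPs for community detection.** Montanari and Sen (2015) and Fan and Montanari (2016) study the degree-two relaxation on sparse graphs, and Javanmard et al. (2016) predict its threshold. Banks et al. (2019) introduce the local statistics hierarchy and show that its threshold in the degree-regular block model is the Kesten–Stigum bound. Their lower bound concerns programs of degree two in the labels. We allow every constant degree and every planted local limit.

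**Certification on sparse graphs.** Bandeira et al. (2021) and Kunisky and Yu (2024) derive conditional hardness of certification from planted equitable partitions and lifts of Ramanujan graphs. We use their planted models in our applications, where our bounds for SOS are unconditional. Nagda et al. (2025) improve the certified bounds and the conditional lower bounds for $d=3,4$.

**SOS lower bounds.** Kothari et al. (2017) treat constraints that support pairwise uniform distributions, and Kothari et al. (2024) treat independent sets at large constant average degree. Ghosh et al. (2020) treat the Sherrington–Kirkpatrick model and leave its sparse maximum cut analogue open. Corollary 5.5 settles that question at constant level. Hopkins et al. (2017) relate SOS to spectral methods for a different class of planted problems.

**Graph limits.** We use local convergence (Benjamini and Schramm, 2001; Aldous and Lyons, 2007). Our limit objects are the process version of the Ramanujan graphings of Backhausz et al. (2015). The proofs adapt four classical devices: quasicentral approximate units (Arveson, 1977), Wick polynomials (Giraitis and Surgailis, 1986), the power trick for tempered representations (Cowling et al., 1988), and cluster decompositions from the $N$-body problem (Hunziker and Sigal, 2000).

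## 3 Sum-of-Squares Relaxations

### 3.1 SOS: Preliminaries

Fix $d\ge3$ and a label set $[q]$. Write $b=d-1$ and $\lambda_*=2\sqrt b$. Let $G$ be a $d$-regular graph on $n$ nodes with adjacency matrix $A$, and let $\lambda(G)$ be the norm of $A$ on $\mathbf 1^\perp$.

A function of a labeling $x\in[q]^{V(G)}$ has *degree at most $k$* if it is a sum of functions that each depend on at most $k$ nodes. A *level-$D$ pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on functions of degree at most $2D$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}F^2\ge0$ whenever $\deg F\le D$.

A *pattern* is a set $S$ of pairs $(v,a)$ with distinct nodes $v$ and labels $a\in[q-1]$. Distances and diameters of patterns refer to their nodes. The functions
$$z_S=\prod_{(v,a)\in S}\mathbf 1\{x_v=a\},\qquad |S|\le k,$$
form a basis of the functions of degree at most $k$.

### 3.2 Objectives and Local Algorithms: A General Framework

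**Objectives.** Let $T$ be the $d$-regular tree with root $o$. For each isomorphism type of labeled radius-$r$ ball in $T$, record the fraction of nodes of $(G,x)$ whose ball has that type. Call this vector $s_r(G,x)$. An *objective* is a polynomial $\Phi$ in $s_r$, for some $r$. Its monomials are averages over several independent roots, as in the almost local functions of Alimohammadi et al. (2023). Whenever the objective has degree at most $2D$ in $x$, set
$$\mathrm{SOS}_D(G,\Phi)=\max_{\tilde{\mathbb E}\text{ of level }D}\ \tilde{\mathbb E}\,\Phi(s_r(G,x)).$$
This is non-increasing in $D$.

For labels $\pm1$, two examples are the bisection and cut objectives
$$\Phi_{\rm bis}=\tfrac1n\,x^\top\big(A-\tfrac dn\mathbf 1\mathbf 1^\top\big)x,\qquad \Phi_{\rm cut}=-\tfrac1n\,x^\top Ax .$$
They are polynomials in $s_1$, apart from the nodes on triangles, whose contribution vanishes in all our settings.

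**Local algorithms.** In a graph of large girth, a pattern of bounded diameter is an isometric copy of a pattern in $T$. Its *shape* is the $\mathrm{Aut}(T)$-orbit of that copy. The number $n_\tau$ of nonempty patterns of shape $\tau$ is $n$ times a positive constant depending only on $\tau$.

Any real function $\kappa$ on nonempty patterns defines a linear functional by the moment–cumulant formula
$$\mathbb E_\kappa z_S=\sum_{\pi\text{ partition of }S}\ \prod_{I\in\pi}\kappa(I).\tag{1}$$

> **Algorithm 1: Local pseudo-moments.**
>
> **Constants:** a table $\kappa$ supported on finitely many shapes; a finite set $\mathcal T$ of shapes; a width $\beta$.
>
> **Input:** a graph $G$ and a pattern $S$.
>
> 1. For $g\in\mathbb R^{\mathcal T}$ and nonempty $I\subseteq S$, set $\kappa_g(I)=\kappa(I)+g_\tau/\sqrt{n_\tau}$ if $I$ has shape $\tau\in\mathcal T$. Otherwise set $\kappa_g(I)=\kappa(I)$.
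> 2. Return $\tilde{\mathbb E}z_S$, the average of $\mathbb E_{\kappa_g}z_S$ over uniform $g\in[-\beta,\beta]^{\mathcal T}$.

The output depends only on $n$ and on a bounded neighborhood of $S$. The algorithm produces a solution of the relaxation, which need not come from actual labelings.

## 4 Graph Limits and the Limit Program

We first describe the local limits of labeled regular graphs, and then single out those that are compatible with the spectrum of a random graph.

### 4.1 Graph Limit Theory

A *process* is an $\mathrm{Aut}(T)$-invariant probability measure $\mu$ on $[q]^T$. Local limits of labeled $d$-regular graphs of growing girth are processes. We write $s_r(\mu)$ for the law of the type of the radius-$r$ ball at $o$, and $\Phi(\mu)=\Phi(s_r(\mu))$. A *local function* assigns to each node $v$ a number $f(v)$ determined by the type of its labeled ball of some fixed radius.

### 4.2 SOS in the Limit

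**Definition 4.1 (Ramanujan process).** A process is *Ramanujan* if every local function satisfies
$$\Big|\sum_{v\sim o}\mathrm{Cov}\big(f(o),f(v)\big)\Big|\le\lambda_*\,\mathrm{Var}\,f(o).\tag{2}$$

The set $\mathcal R$ of Ramanujan processes is weakly compact. It is nonempty because it contains the constant labelings.

**Definition 4.2 (Limit program).** The limit value of an objective is $\mathrm{val}(\Phi)=\max_{\mu\in\mathcal R}\Phi(\mu)$.

Condition (2) expresses a simple form of reasoning: compute one feature from each labeled neighborhood and apply the eigenvalue bound to it. We now show that this captures everything constant-level SOS can prove about these objectives.

## 5 Convergence of the SOS Hierarchy

Our theorem is deterministic and needs one assumption on the graphs.

**Assumption 5.1 (Near-Ramanujan sequence).** The $d$-regular graphs $G_n$ have girth tending to infinity, and $\limsup_n\lambda(G_n)\le\lambda_*$.

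**Theorem 5.2.** *Under Assumption 5.1, the following hold for every objective $\Phi$ and every $\epsilon>0$.*

1. *For every $\mu\in\mathcal R$ and every level $D$ at which the objective is defined, Algorithm 1 has a choice of constants, independent of the graphs, with the following property. For large $n$, its output is a level-$D$ pseudo-expectation on $G_n$, and $|\tilde{\mathbb E}\Phi-\Phi(\mu)|\le\epsilon$.*
2. *There is a level $D$ such that $\mathrm{SOS}_D(G_n,\Phi)\le\mathrm{val}(\Phi)+\epsilon$ for large $n$.*

*Consequently,*
$$\lim_{D\to\infty}\liminf_{n\to\infty}\mathrm{SOS}_D(G_n,\Phi)=\lim_{D\to\infty}\limsup_{n\to\infty}\mathrm{SOS}_D(G_n,\Phi)=\mathrm{val}(\Phi).$$

Thus, at any sufficiently high constant level, one finite table chosen on the tree solves the relaxation to within $2\epsilon$ on all large graphs of the sequence. The proofs are in Appendices A–C. The corollaries below are proved in Appendix D.

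**Corollary 5.3.** *Let $G_n$ be a uniformly random $d$-regular graph and let $\epsilon>0$. At every fixed level, $\mathrm{SOS}_D(G_n,\Phi)\ge\mathrm{val}(\Phi)-\epsilon$ with high probability. At some fixed level, $\mathrm{SOS}_D(G_n,\Phi)\le\mathrm{val}(\Phi)+\epsilon$ with high probability.*

We next apply this to inference. Suppose a planted model produces labeled graphs with local limit $\mu$, and let $\Phi_{\mu,r}=-\|s_r-s_r(\mu)\|^2$. On planted graphs its SOS value tends to zero. We say that SOS *refutes* $\mu$ if, for some $r$, $D$ and $\delta>0$, the value on a random regular graph is at most $-\delta$ with high probability. A refutation therefore gives a consistent test between the two models.

**Corollary 5.4.** *SOS refutes a process if and only if the process is not Ramanujan. In particular:*

1. *(Block models.) Let $\mu$ be a stationary reversible Markov chain indexed by $T$, whose transition matrix has norm $\theta$ on mean-zero functions. SOS refutes $\mu$ if and only if $(d-1)\theta^2>1$.*
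2. *(Lifts.) Let $H$ be a symmetric nonnegative integer matrix with row sums $d$. Let $\mu_H$ be the uniform labeling in which each node labeled $a$ has exactly $H_{aa'}$ neighbors labeled $a'$. SOS refutes $\mu_H$ if and only if $\lambda(H)>\lambda_*$.*

We conclude with the two classical objectives.

**Corollary 5.5.** *Let $\Phi\in\{\Phi_{\rm bis},\Phi_{\rm cut}\}$, and let $m$ be the largest integer with $m\le\lambda_*$ and $m\equiv d\pmod 2$. Then*
$$2\sqrt{d-1}-2<m\le\mathrm{val}(\Phi)\le2\sqrt{d-1}.$$
*The last inequality is an equality if and only if $d-1$ is an odd square. For these degrees, $d=10,26,50,\dots$, every fixed level on a random regular graph converges in probability to $2\sqrt{d-1}$.*

For comparison, the optimum over actual labelings is $(2\mathsf P_*+o_d(1))\sqrt d$ with $\mathsf P_*\approx0.763$ (Dembo et al., 2017). For large $d$, a constant-factor gap therefore persists at every constant level.

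## 6 Conclusion and Future Steps

On random regular graphs, the constant-level SOS hierarchy is described by a program on the local limit, and local algorithms solve it to any accuracy at sufficiently high levels.

Three questions remain outside our results. We do not treat Erdős–Rényi graphs, where degree fluctuations invalidate our norm estimates. We give no quantitative bounds for levels that grow with $n$. Finally, we identify the limit of the hierarchy but not, in general, the limit of each individual level.

## References

- D. Aldous, R. Lyons. Processes on unimodular random networks. *Electron. J. Probab.*, 2007.
- Y. Alimohammadi, L. Ruiz, A. Saberi. A local graph limits perspective on sampling-based GNNs. arXiv:2310.10953, 2023.
- W. Arveson. Notes on extensions of C\*-algebras. *Duke Math. J.*, 1977.
- Á. Backhausz, B. Szegedy, B. Virág. Ramanujan graphings and correlation decay in local algorithms. *Random Struct. Algorithms*, 2015.
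- A. Bandeira, J. Banks, D. Kunisky, C. Moore, A. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. COLT, 2021.
- J. Banks, S. Mohanty, P. Raghavendra. Local statistics, semidefinite programming, and community detection. arXiv:1911.01960, 2019.
- I. Benjamini, O. Schramm. Recurrence of distributional limits of finite planar graphs. *Electron. J. Probab.*, 2001.
- M. Cowling, U. Haagerup, R. Howe. Almost $L^2$ matrix coefficients. *J. Reine Angew. Math.*, 1988.
- A. Dembo, A. Montanari, S. Sen. Extremal cuts of sparse random graphs. *Ann. Probab.*, 2017.
- Z. Fan, A. Montanari. How well do local algorithms solve semidefinite programs? arXiv:1610.05350, 2016.
- J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. AMS*, 2008.
- M. Ghosh, F. Jeronimo, C. Jones, A. Potechin, G. Rajendran. Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes. FOCS, 2020.
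- L. Giraitis, D. Surgailis. Multivariate Appell polynomials and the central limit theorem. In *Dependence in Probability and Statistics*, 1986.
- S. Hopkins, P. Kothari, A. Potechin, P. Raghavendra, T. Schramm, D. Steurer. The power of sum-of-squares for detecting hidden structures. FOCS, 2017.
- W. Hunziker, I. Sigal. The quantum $N$-body problem. *J. Math. Phys.*, 2000.
- A. Javanmard, A. Montanari, F. Ricci-Tersenghi. Phase transitions in semidefinite relaxations. arXiv:1511.08769, 2016.
- P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC, 2017.
- P. Kothari, A. Potechin, J. Xu. Sum-of-squares lower bounds for independent set on ultra-sparse random graphs. STOC, 2024.
- D. Kunisky, X. Yu. Computational hardness of detecting graph lifts and certifying lift-monotone properties of random regular graphs. FOCS, 2024.
- E. Lubetzky, Y. Peres. Cutoff on all Ramanujan graphs. *Geom. Funct. Anal.*, 2016.
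- S. Mohanty, P. Raghavendra, J. Xu. Lifting sum-of-squares lower bounds: degree-2 to degree-4. STOC, 2020.
- A. Montanari, S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. arXiv:1504.05910, 2015.
- A. Nagda, P. Raghavan, A. Thakurta. Reinforced generation of combinatorial structures. Preprint, 2025.
- K. Schmüdgen. The $K$-moment problem for compact semi-algebraic sets. *Math. Ann.*, 1991.
- N. Wormald. Models of random regular graphs. In *Surveys in Combinatorics*, 1999.

## A Non-Backtracking Estimates

The two lemmas here are standard; compare Lubetzky and Peres (2016) and Backhausz et al. (2015). We prove them in the form we need.

Define $p_{-2}=p_{-1}=0$, $p_0=1$, and $p_{j+1}(t)=tp_j(t)-bp_{j-1}(t)$ for $j\ge0$. Then $b^{-j/2}p_j(\lambda_*t)$ is the $j$th Chebyshev polynomial of the second kind. Hence
$$|p_j|\le(j+1)b^{j/2}\quad\text{on }[-\lambda_*,\lambda_*].\tag{3}$$
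On $T$, summation over the nodes at distance $j$ is the operator $A_j=p_j(A)-p_{j-2}(A)$.

**Lemma A.1.** *Let $U:\mathcal V\to\mathcal E$ be a map of Hilbert spaces with $U^*U=dI$, and let $J$ be a self-adjoint unitary on $\mathcal E$. Put $A=U^*JU$ and $B=J(UU^*-I)$. Then $\|B\|\le b$. If $\|A\|\le\lambda_*$, then*
$$\|B^j\|\le C_d(j+1)b^{j/2}.$$
*If $\|A\|\le\lambda_*+o(1)$, this holds for each fixed $j$ up to an additive $o(1)$.*

*Proof.* The spectrum of $UU^*-I$ lies in $\{-1,b\}$, which gives the first claim. We have $BU=bJU$ and $BJU=JUA-U$. By induction,
$$B^jJU=JUp_j(A)-Up_{j-1}(A).$$
Since $B^{j+1}=B^jJUU^*-B^jJ$, (3) gives $\|B^{j+1}\|\le\|B^j\|+2d(j+1)b^{j/2}$. Summing proves the bound. The last claim follows from continuity of the $p_j$. ∎

We apply this to functions on nodes and on directed edges. There $(Uf)(u\to v)=f(u)$, the map $J$ reverses edges, and
$$(Bf)(u\to v)=\sum_{w\sim v,\ w\ne u}f(v\to w).$$
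On a finite graph we use the mean-zero functions.

For a process $\mu$, let $\mathcal V$ and $\mathcal E$ be the spaces of mean-zero, square-integrable, $\mathrm{Aut}(T)$-equivariant functions of the labeling, indexed by nodes and by directed edges respectively. Their squared norms are $\mathbb Ef(o)^2$ and $d\,\mathbb Ef(e)^2$. Local functions are dense, so (2) says exactly that $\|A\|\le\lambda_*$ on $\mathcal V$.

**Lemma A.2.** *A process is Ramanujan if and only if every local $f$ satisfies $|\mathrm{Cov}(f(o),f(v))|\le C_f(j+1)b^{-j/2}$, where $j=\mathrm{dist}(o,v)$.*

*Proof.* Center $f$. For $j\ge1$ the covariance is $\langle f,A_jf\rangle/(db^{j-1})$, so (3) gives one direction.

Conversely, let $\sigma_f$ be the spectral measure of $f$. Since $p_j(A)=A_j+A_{j-2}+\cdots$, the hypothesis gives $\int b^{-j/2}p_j\,d\sigma_f=O(j+1)$. For even $j$, the integrand is at least $-(j+1)$ everywhere, and it grows exponentially in $j$ uniformly on $\{|t|\ge\lambda_*+\delta\}$. That set therefore has measure zero for every $\delta>0$. ∎

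## B Proof of Theorem 5.2, Part 1

The proof has three steps. Lemma B.1 replaces $\mu$ by a process with decaying cumulants. Lemma B.4 truncates the cumulants while keeping strict positivity on the tree. Lemma B.6 transfers positivity to $G_n$, up to an error that the averaging in Algorithm 1 removes.

For a finite set $S$ of nodes of $T$, or a pattern, let $[S]$ be the smallest subtree containing it. Let $h(S)$ be the number of edges of $[S]$.

### B.1 Approximating a Ramanujan Process

Call a process $\nu$ *subcritical* if it has two properties.

- It is obtained from another process by independently replacing each label with a uniform label, with some positive probability.
- For some $0<\alpha<b^{-1/2}$, the joint cumulant $\kappa(S)$ of the indicators in each pattern $S$ satisfies
$$|\kappa(S)|\le C_{|S|}\,\alpha^{h(S)}.\tag{4}$$

**Lemma B.1.** *For every $\mu\in\mathcal R$ and every $r$, there are subcritical processes $\nu$ with $s_r(\nu)$ arbitrarily close to $s_r(\mu)$.*

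*Proof.* We place a full copy of the process at each node and make adjacent copies agree up to a random radius.

**Construction.** Fix $\epsilon\in(0,1)$ and an integer $w$ to be chosen. For an edge $e$, let $\mathcal F_{e,j}$ be the finite $\sigma$-field generated by the labeled radius-$j$ neighborhood of $e$, up to isomorphisms fixing both endpoints. On $L^2(\mu)$ define
$$Q_e=\frac1w\sum_{j=r+1}^{r+w}\mathbb E[\,\cdot\mid\mathcal F_{e,j}],\qquad P_e=\epsilon\,\mathbb E+(1-\epsilon)Q_e .$$
The reversible Markov kernel $P_e$ either draws a fresh labeling, or picks $j$ and resamples conditionally on $\mathcal F_{e,j}$.

Let $(\xi^v)_{v\in T}$ be the tree-indexed Markov chain with states in $[q]^T$, marginals $\mu$, and kernel $P_e$ across $e$. Set $x_v=\xi^v(v)$. Reversibility and equivariance of the kernels make the law of $x$ invariant. Obtain $\nu$ by rerandomizing each $x_v$ with probability $\epsilon$.

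**Local statistics.** Suppose no edge of the radius-$r$ ball at $o$ draws a fresh labeling. We claim that, for each $v$ in the ball, $x$ and $\xi^v$ induce isomorphic labelings on the subtree of the ball rooted at $v$.

This is clear at depth $r$. For a child $u$ of $v$, the labelings $\xi^u$ and $\xi^v$ are isomorphic on the subtree at $u$, because they share an atom of $\mathcal F_{\{u,v\},j}$ with $j>r$. Induction toward the root proves the claim. Taking $v=o$ gives $\|s_r(\nu)-s_r(\mu)\|_1=O_{d,r}(\epsilon)$, uniformly in $w$.

**An almost commuting pair.** The conditional expectations induce increasing orthogonal projections $E_j$ on $\mathcal E$, converging strongly to $I$. The $Q_e$ induce their average $Q$. Both $B$ and $B^*=JBJ$ map the range of $E_j$ into that of $E_{j+1}$. With $\Delta_j=E_j-E_{j-1}$ and $E_{-1}=0$, it follows that $\Delta_iB\Delta_j=0$ for $|i-j|>1$.

Write $Q=\sum_j\gamma_j\Delta_j$, where $|\gamma_{j+1}-\gamma_j|\le1/w$. Then
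$$QB-BQ=\sum_j(\gamma_{j+1}-\gamma_j)\big(\Delta_{j+1}B\Delta_j-\Delta_jB\Delta_{j+1}\big).$$
By orthogonality of the $\Delta_j$, this has norm at most $2b/w$. Moving every $Q$ to the left and using Lemma A.1 gives
$$\|(QB)^k\|\le C_d(k+1)b^{k/2}+2k^2b^k/w.$$
Choose $k$ so large that
$$\alpha:=\frac{1-\epsilon}{b}\big(C_d(k+1)b^{k/2}+1\big)^{1/k}<b^{-1/2},$$
and then choose $w\ge2k^2b^k$.

**Decay along a path.** Let $e_1,\dots,e_m$ be the directed edges of a path. The operator $Q_{e_i}$ is unchanged if we first average over the stabilizer of $e_i$. For $f\in\mathcal E$, this average sends $f(e_{i+1})$ to $(Bf)(e_i)/b$, since the stabilizer is transitive on the $b$ continuations of $e_i$. Also, $Q_{e_m}$ sends every mean-zero function to one of the form $f(e_m)$ with $f\in\mathcal E$. Therefore
$$\|P_{e_1}\cdots P_{e_m}-\mathbb E\|\le(1-\epsilon)^mb^{-(m-1)}\|(QB)^{m-1}\|\le C\alpha^m.$$
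This operator factors through the finite $\sigma$-fields $\mathcal F_{e_1,r+w}$ and $\mathcal F_{e_m,r+w}$. Its kernel with respect to $\mu$ is thus bounded pointwise by $C\alpha^m/p_{\min}$, where $p_{\min}$ is the smallest positive probability of an atom.

**Cumulants.** Let $|S|\ge2$. Cut $[S]$ at its branch points and at the nodes of $S$, obtaining fewer than $2|S|$ segments $\sigma$. The states at the segment endpoints have density $\prod_\sigma(1+k_\sigma)$ with respect to independent copies of $\mu$, where $\|k_\sigma\|_\infty\le C'\alpha^{|\sigma|}$.

Replace $k_\sigma$ by $t_\sigma k_\sigma$ with $t_\sigma\in[0,1]$. The cumulant becomes a polynomial in the $t_\sigma$, of degree at most $|S|$ in each. If some $t_\sigma=0$, the two sides of $\sigma$ are independent and both meet $S$, so the cumulant vanishes. Every monomial therefore contains every $t_\sigma$.

The coefficient of $\prod_\sigma t_\sigma^{i_\sigma}$ is at most a constant depending on $|S|$ times $\prod_\sigma\|k_\sigma\|_\infty^{i_\sigma}$. This proves (4) for $x$. Rerandomization multiplies the cumulant by $(1-\epsilon)^{|S|}$, so (4) holds for $\nu$. The case $|S|=1$ is trivial. ∎

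### B.2 Positivity on the Tree

Fix $D$. Given a function $\kappa$ on nonempty patterns of size at most $2D$, let $\Lambda(t)=\log\mathbb E_\kappa e^{\langle t,z\rangle}$, as a formal series through order $2D$. Here $z$ is the vector of indicators $\mathbf 1\{x_v=a\}$, $a<q$.

The *Wick polynomial* $W_S$ is the coefficient of $\prod_{i\in S}t_i$ in $e^{\langle t,z\rangle-\Lambda(t)}$. It equals $z_S$ plus terms of lower degree, so the $W_S$ with $|S|\le D$ form a basis of the functions of degree at most $D$. Set
$$M(S,S')=\mathbb E_\kappa[W_SW_{S'}],\qquad |S|,|S'|\le D.$$
For nonempty $I,I'$, let $K(I,I')$ be the joint cumulant under $\mathbb E_\kappa$ of the concatenated list of their indicators. Nodes may repeat in this list.

**Lemma B.2.** *We have $M(\emptyset,\emptyset)=1$, and otherwise*
$$M(S,S')=\sum_{m\ge1}\frac1{m!}\sum\prod_{i=1}^mK(I_i,I_i'),\tag{5}$$
*where the inner sum runs over ordered partitions $(I_i)$ of $S$ and $(I'_i)$ of $S'$ into $m$ nonempty parts.*

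*Moreover, $K(I,I')$ is a polynomial in the values of $\kappa$ on patterns contained in $I\cup I'$, drawn from a finite list depending only on $D$. For each split of the nodes of $I\cup I'$ into two nonempty parts, every monomial has a factor whose pattern meets both parts.*

*Proof.* The generating function of $M$ is $\exp(\Lambda(s+t)-\Lambda(s)-\Lambda(t))$. Expanding it gives (5).

A product of indicators is zero or equals some $z_S$. So (1) expresses $K$ as a polynomial of the stated kind. Given a split, set to zero all values of $\kappa$ on patterns meeting both parts. Then $\mathbb E_\kappa$ factorizes across the split, and $K(I,I')$ vanishes identically in the remaining variables. Thus every monomial contains a variable that was set to zero. ∎

We record a consequence, valid on $T$ and on $G_n$.

> $(\ast)$ Suppose $\kappa$ is bounded and vanishes on patterns of diameter greater than $R$. Then $K(I,I')=0$ unless $I\cup I'$ has diameter at most $2DR$. By (5), $M$ has bounded entries and boundedly many nonzero entries per row. In particular, $\|M\|$ is bounded independently of the graph.

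**Lemma B.3.** *For $0<\alpha<b^{-1/2}$, the matrix $\alpha^{h(I\cup I')}$, indexed by nonempty patterns of $T$ of size at most $D$, is bounded on $\ell^2$.*

*Proof.* A subtree with $h_0$ edges can be extended to one with $h$ edges, by adjoining a pattern of size at most $D$, in at most $\mathrm{poly}(h)\,b^{h-h_0}$ ways. Indeed, for each new node we choose its label, an attachment point, a path length and a path.

First consider pairs for which $[I]$ and $[I']$ intersect. Fix $h_1=h(I)$, $h_2=h(I')$ and $h=h(I\cup I')\le h_1+h_2$. The indicator matrix of these pairs has row sums at most $\mathrm{poly}(h)b^{h-h_1}$ and column sums at most $\mathrm{poly}(h)b^{h-h_2}$. Its norm is therefore at most $\mathrm{poly}(h)b^{h/2}$. Multiplying by $\alpha^h$ and summing over $h$ and $h_1,h_2\le h$ gives a finite bound.

For the other pairs, $h(I\cup I')=h(I)+\mathrm{dist}([I],[I'])+h(I')$. This part is bounded entrywise by $Z\Gamma Z^\top$, where
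$$Z(I,v)=\alpha^{h(I)}\mathbf 1\{v\in[I]\},\qquad\Gamma=\sum_j\alpha^jA_j .$$
The matrix $\Gamma$ is bounded by (3), since $\|A\|=\lambda_*$ on $\ell^2(T)$. By Cauchy–Schwarz,
$$\|Z\|^2\le\sup_v\sum_{I:\,v\in[I]}(h(I)+1)\alpha^{2h(I)}.$$
This is finite by the count above with $h_0=0$. ∎

**Lemma B.4.** *Let $\kappa$ be the cumulants of a subcritical process $\nu$. Let $\kappa^R$ agree with $\kappa$ on patterns of diameter at most $R$ and vanish elsewhere. There is $c>0$ such that, for all large $R$, the corresponding matrix on $T$ satisfies $M^R\succeq2cI$.*

*Proof.* Each edge of $[I\cup I']$ splits the nodes of $I\cup I'$. By Lemma B.2, the subtrees spanned by the factors of any monomial cover all these edges. So (4) bounds both $|K(I,I')|$ and $|K^R(I,I')|$ by $C\alpha^{h(I\cup I')}$, uniformly in $R$. The two entries agree when $h(I\cup I')\le R$. Applying Lemma B.3 with $\alpha'\in(\alpha,b^{-1/2})$ shows that $K$ is bounded and
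$$\|K^R-K\|=O\big((\alpha/\alpha')^R\big).$$

Apart from the empty pattern, (5) reads $M=\sum_{m\le D}\iota_m^*K^{\otimes m}\iota_m/m!$. Here $(\iota_mf)(I_1,\dots,I_m)=f(\bigcup_iI_i)$ when the $I_i$ have disjoint nodes and total size at most $D$, and it is zero otherwise. Since $\|\iota_m\|^2\le m^D$, the matrix $M$ is bounded and $\|M^R-M\|\to0$.

It remains to bound $M$ from below. Let $F=\sum_{|S|\le k}f_SW_S$ with $f$ finitely supported, so that $\langle f,Mf\rangle=\|F\|^2_{L^2(\nu)}$. Condition on the labels before rerandomization. The final labels are then independent, and the covariance matrix of the $q-1$ indicators at each node is at least $c_0I$ for some $c_0>0$.

The order-$k$ component of $F$ in the conditional Hoeffding decomposition is
$$\sum_{|S|=k}f_S\prod_{i\in S}(z_i-\mathbb Ez_i),$$
where the means are conditional. Hence $\|F\|^2\ge c_0^k\|f_{=k}\|^2$, where $f_{=k}$ is the restriction of $f$ to size $k$. Removing the size-$k$ terms from $F$ leaves a function of norm at most $\|F\|+\|M\|^{1/2}\|f_{=k}\|=O(\|F\|)$. Induction on $k$ gives $\|f\|=O(\|F\|)$, as required. ∎

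### B.3 From the Tree to the Graph

Fix $R$ as in Lemma B.4 and put $\rho=2DR$. Copy $\kappa^R$ to $G_n$ by shape, and let $M_0$ be the resulting matrix. By $(\ast)$ there is $C\ge1$ bounding both $\|M^R\|$ and $\|M_0\|$. We may assume $c\le1$.

An *$L$-cluster* is a nonempty pattern of size at most $D$ and diameter at most $L$. On functions of the $L$-clusters of $G_n$, let $\Pi$ be the orthogonal projection onto functions that depend only on shape.

**Lemma B.5.** *Fix $L$. Let $Y_T$ be a symmetric, $\mathrm{Aut}(T)$-invariant matrix on the $L$-clusters of $T$ that vanishes on pairs at distance greater than $\rho$. Its copy $Y$ on $G_n$ commutes with $\Pi$ for large $n$, and*
$$\limsup_n\|Y(I-\Pi)\|\le\|Y_T\|.$$

*Proof.* For large girth, $Y$ preserves functions of shape. Since $Y$ is symmetric, it commutes with $\Pi$.

Fix $k$ and write $Y_T^k=\sum_\omega y_\omega O_\omega$, where $O_\omega$ is the indicator matrix of an orbit $\omega$ of pairs $(S,S')$. For large girth, the same expansion holds for $Y^k$ on $G_n$. Only orbits with $m:=\mathrm{dist}([S],[S'])\le k(L+\rho)$ occur. Constants below do not depend on $k$ or $m$.

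There are boundedly many orbits with $m=0$. Each has $|y_\omega|\le\|Y_T\|^k$ and $\|O_\omega\|=O(1)$.

For $m\ge1$, an orbit is determined by $m$ and by the two shapes, each marked with the endpoint of the connecting path. So there are boundedly many orbits for each $m$. On $T$, a nonzero row of $O_\omega$ contains at least $b^{m-1}$ ones. Each row of $Y_T^k$ has Euclidean norm at most $\|Y_T\|^k$, so
$$|y_\omega|\le\|Y_T\|^k\,b^{-(m-1)/2}.$$

On $G_n$ we have $O_\omega=XB^{m-1}JX'^\top$. Here $X(S,e)$ indicates that the directed edge $e$ leaves $[S]$ and that its tail gives $S$ the prescribed marked shape. The matrix $X'$ is defined likewise for $S'$. Both have bounded row and column sums. Since $X'\mathbf 1$ depends only on shape, $X'^\top$ maps the range of $I-\Pi$ to mean-zero edge functions. Lemma A.1 now gives
$$\|O_\omega(I-\Pi)\|\le O\big(m\,b^{(m-1)/2}\big)+o(1).$$

Summing over orbits yields $\limsup_n\|Y(I-\Pi)\|^k\le O(k^2)\|Y_T\|^k$. Take $k$th roots and let $k\to\infty$. ∎

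Let $N$ be the principal submatrix of $M_0$ on $L$-clusters. Its counterpart on $T$ has spectrum in $[2c,C]$. Applying Lemma B.5 to $CI-N$ shows that, for fixed $L$ and large $n$,
$$N\Pi=\Pi N,\qquad\|N\|\le C,\qquad N\succeq cI\ \text{ on the range of }I-\Pi.\tag{6}$$
The next step relies on the fact that $c$ and $C$ do not depend on $L$.

For a nonempty shape $\tau$, define an operator on functions of patterns by
$$(a_\tau f)(S)=n_\tau^{-1/2}\sum_{I}f(S\cup I).$$
The sum runs over patterns $I$ of shape $\tau$ sharing no node with $S$, and $f$ vanishes above size $D$. These operators commute, and any product of $D+1$ of them is zero. For any finite family of shapes, Cauchy–Schwarz gives
$$\sum_\tau\|a_\tau f\|^2\le2^D\|f\|^2.\tag{7}$$

**Lemma B.6.** *There is a finite set $\mathcal T$ of shapes such that, for large $n$ and all $f$,*
$$\langle f,M_0f\rangle\ge\tfrac12c^D\|f\|^2-6C^D\sum_{\tau\in\mathcal T}\|a_\tau f\|^2.$$

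*Proof.* Choose $\eta>0$ with
$$2C\eta+c^D\eta^2+6(2C)^D\eta^2\le c^D/4,$$
and an integer $t\ge D^2/\eta^2$. Put $L_0=1$ and $L_{j+1}=2L_j+2\rho$. Let $\mathcal T$ be the set of shapes of $L_t$-clusters. Take $n$ large enough that (6) holds for $L_0,\dots,L_t$.

**Choosing a scale.** Call a pattern *$j$-good* if none of its pairwise distances lies in $(L_j,L_{j+1}]$. A pattern of size at most $D$ fails to be good for at most $D^2$ values of $j$. Given $\|f\|=1$, some $j<t$ therefore satisfies $\|f-f'\|\le\eta$, where $f'$ is the restriction of $f$ to $j$-good patterns. Then
$$\langle f,M_0f\rangle\ge\langle f',M_0f'\rangle-2C\eta.\tag{8}$$

**Factorization.** In a good pattern, being within distance $L_j$ is an equivalence relation, because $2L_j\le L_{j+1}$. The pattern thus splits uniquely into $L_j$-clusters at mutual distance greater than $L_{j+1}$.

Let $S,S'$ be good. In a nonzero term of (5), each $I_i\cup I_i'$ has diameter at most $\rho$. It therefore meets one cluster of $S$ and one of $S'$. No cluster of one pattern is within $\rho$ of two clusters of the other, since those two would be within $L_j+2\rho$ of each other. Each nonzero term thus matches the clusters bijectively. Grouping terms by the bijection gives
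$$M_0(S,S')=\sum_{\text{bijections }\pi}\ \prod_iN(S_i,S'_{\pi(i)}),$$
where $S_i$ and $S_i'$ are the clusters and $N$ is taken at $L=L_j$.

Define the symmetric tensor $F_m(S_1,\dots,S_m)=f'(\bigcup_iS_i)/\sqrt{m!}$ when the clusters $S_i$ are at mutual distance greater than $L_{j+1}$, and set it to zero otherwise. Put $F_0=f'(\emptyset)$. Then
$$\sum_{m\le D}\|F_m\|^2=\|f'\|^2,\qquad\langle f',M_0f'\rangle=\sum_{m\le D}\langle F_m,N^{\otimes m}F_m\rangle.$$
Let $\Pi_1$ denote $\Pi$ acting on the first factor. By symmetry, $\|F_m-(I-\Pi)^{\otimes m}F_m\|^2\le m\|\Pi_1F_m\|^2$. Hence (6) gives
$$\langle f',M_0f'\rangle\ge c^D\|f'\|^2-2C^D\sum_{m\ge1}m\|\Pi_1F_m\|^2.\tag{9}$$

**Global averages.** Let $a'_\tau$ be $a_\tau$ with its sum restricted to $\mathrm{dist}(I,S)>L_{j+1}$. By the definition of $F_m$, the quantity $m\|\Pi_1F_m\|^2$ is the sum of $(a'_\tau f')(S)^2$ over the shapes $\tau$ of $L_j$-clusters and the good patterns $S$ with $m-1$ clusters.

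The matrix $a_\tau-a_\tau'$ has entries $O(n^{-1/2})$ and boundedly many nonzero entries in each row and column. Its norm is therefore $O(n^{-1/2})$. Applying (7) to $f-f'$, we obtain
$$\sum_{m\ge1}m\|\Pi_1F_m\|^2\le\sum_{\tau\in\mathcal T}\|a'_\tau f'\|^2\le3\sum_{\tau\in\mathcal T}\|a_\tau f\|^2+3\cdot2^D\eta^2+O(1/n).$$
Combining this with (8), (9), $\|f'\|^2\ge1-\eta^2$ and the choice of $\eta$ proves the lemma. ∎

We can now finish the argument.

*Proof of Theorem 5.2, part 1.* Let $\Phi$ be a polynomial in $s_r$. Pseudo-expectations restrict to lower levels, so we may assume that $2D$ is at least $\deg\Phi$ times the size of a radius-$r$ ball. By Lemma B.1, choose a subcritical $\nu$ with $|\Phi(\nu)-\Phi(\mu)|\le\epsilon/2$. Choose $R\ge2r$ as in Lemma B.4 and $\mathcal T$ as in Lemma B.6. Run Algorithm 1 with the table $\kappa^R$ on patterns of size at most $2D$, and with the constant $\beta$ chosen below.

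**Positivity.** Let $W_S^g$, $\Lambda_g$ and $M_g$ correspond to $\kappa_g$. Write any $F$ of degree at most $D$ as $\sum_Sf_SW^0_S$. Comparing coefficients in
$$e^{\langle t,z\rangle-\Lambda_0}=e^{\langle t,z\rangle-\Lambda_g}\,e^{\Lambda_g-\Lambda_0}$$
gives
$$F=\sum_Sp(g)_S\,W_S^g,\qquad p(g)=\exp\Big(\sum_{\tau\in\mathcal T}g_\tau a_\tau\Big)f.$$
The vector $p(g)$ is a polynomial of degree at most $D$ in $g$, and $\partial_\tau p=a_\tau p$.

For fixed $\beta$, Lemma B.2 and $(\ast)$ show that $M_g-M_0$ has entries $O(n^{-1/2})$ and boundedly many nonzero entries per row, uniformly over the cube. Thus $\|M_g-M_0\|=O(n^{-1/2})$. For large $n$, Lemma B.6 gives
$$\mathbb E_{\kappa_g}F^2=\langle p(g),M_gp(g)\rangle\ge\tfrac14c^D\|p(g)\|^2-6C^D\sum_\tau\|\partial_\tau p(g)\|^2.\tag{10}$$

Polynomials of degree at most $D$ in $|\mathcal T|$ variables form a finite-dimensional space. By rescaling from the unit cube, there is $C'=C'(D,|\mathcal T|)$ such that
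$$\mathbb E_g|\nabla u|^2\le C'\beta^{-2}\,\mathbb E_gu^2$$
for every such polynomial $u$. Choose $\beta^2=24C^DC'/c^D$ and apply this to each coordinate of $p$. Averaging (10) over $g$ then gives $\tilde{\mathbb E}F^2\ge0$. By (1), $\tilde{\mathbb E}1=1$.

**Value.** Each monomial of $\Phi$ is an average, over tuples of roots, of products of indicators of ball types. For all but an $O(1/n)$ fraction of tuples, the balls are farther apart than the range of $\kappa_g$, so $\mathbb E_{\kappa_g}$ factorizes across them. Since $R\ge2r$, each factor equals its probability under $\nu$ up to $O(n^{-1/2})$. The remaining tuples contribute bounded values. Hence $\tilde{\mathbb E}\Phi\to\Phi(\nu)$. ∎

## C Proof of Theorem 5.2, Part 2

We find a certificate on a finite ball and substitute the statistics of $G_n$ into it. We use the following theorem of Schmüdgen (1991). Suppose polynomials $u_1,\dots,u_k$ define a compact set $\{s:u_i(s)\ge0\text{ for all }i\}$. Then every polynomial strictly positive on this set equals $\sum_{I\subseteq[k]}\sigma_I\prod_{i\in I}u_i$, where each $\sigma_I$ is a sum of squares.

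*Proof.* Consider the compact space of probability measures on $[q]^T$ invariant under the stabilizer of $o$. Such a measure is a process exactly when
$$\mathbb E\sum_{v\sim o}\big(\phi(o\to v)-\phi(v\to o)\big)=0\tag{11}$$
for every equivariant local edge function $\phi$. Indeed, (11) gives invariance under an automorphism reversing an edge at $o$, and this automorphism and the stabilizer generate $\mathrm{Aut}(T)$. The process is Ramanujan exactly when every local $f$ satisfies
$$\lambda_*\big(\mathbb Ef(o)^2-(\mathbb Ef(o))^2\big)\pm\Big(\mathbb E\sum_{v\sim o}f(o)f(v)-d(\mathbb Ef(o))^2\Big)\ge0.\tag{12}$$

By compactness, finitely many conditions (11) and (12), with the latter relaxed by some $\eta>0$, already imply $\Phi<\mathrm{val}(\Phi)+\epsilon$. These conditions and $\Phi$ are polynomials in $s=s_{r'}$ for some $r'$. Every probability vector $s$ comes from a stabilizer-invariant measure: label the ball accordingly, extend by a constant label, and symmetrize.

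Schmüdgen's theorem therefore represents $\mathrm{val}(\Phi)+\epsilon-\Phi$ in terms of these conditions and those defining the simplex. Substitute $s=s_{r'}(G_n,x)$. We check that, for large $n$, each condition becomes a sum of squares of bounded degree.

The coordinates of $s$ are averages of indicators of balls, and they sum to one. The expressions (11) vanish identically, because we sum over all directed edges.

For (12), let $F=(f(v))_v$, let $\bar F$ be its projection onto $\mathbf 1^\perp$, and set $\delta_n=\max(\lambda(G_n)-\lambda_*,0)$. The relaxed condition equals
$$\frac1n\bar F^\top\big((\lambda_*+\delta_n)I\pm A\big)\bar F+\frac{\delta_n}n\sum_v\big(\|f\|_\infty^2-F_v^2\big)+\delta_n\Big(\frac1n\sum_vF_v\Big)^2+\big(\eta-\delta_n\|f\|_\infty^2\big).$$
The first term is a positive semidefinite form in $F$. The second is a sum of nonnegative functions of balls, each of which is the square of a function of the same ball. The third is a nonnegative multiple of a square. The fourth is a positive constant for large $n$.

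Products of sums of squares are sums of squares. Hence $\mathrm{val}(\Phi)+\epsilon-\Phi$ is a sum of squares of functions of degree at most some $D$ independent of $n$. Every level-$D$ pseudo-expectation assigns it a nonnegative value. ∎

## D Applications

**Random regular graphs (Corollary 5.3).** We use three known facts.

- In the configuration model, a function that changes by $O(1/n)$ under each switching of two edges is within $\delta$ of its mean with probability $1-e^{-\Omega(n)}$, for each fixed $\delta>0$ (Wormald, 1999).
- For each fixed $k$, the probability that this model has girth at least $k$ tends to a positive limit (Wormald, 1999).
- A uniform simple $d$-regular graph has $\lambda\le\lambda_*+\delta$ with high probability, for each fixed $\delta>0$ (Friedman, 2008).

It suffices to consider large $D$. A switching alters boundedly many balls. It therefore changes the objective by a combination of products of at most $2D$ label indicators, with coefficients of total absolute value $O(1/n)$. Each such product has pseudo-expectation in $[-1,1]$ by Cauchy–Schwarz. So the first fact applies to $\mathrm{SOS}_D$.

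Letting $k\to\infty$ and $\delta\to0$ slowly, the three facts give a deterministic sequence satisfying Assumption 5.1 whose SOS values are within $o(1)$ of the mean. Theorem 5.2, whose level in part 2 does not depend on the sequence, then bounds the mean. Concentration transfers the bounds to the uniform simple graph. ∎

**Refutation (Corollary 5.4).** If $\mu\in\mathcal R$, then $\mathrm{val}(\Phi_{\mu,r})=0$ for every $r$. If $\mu\notin\mathcal R$, it violates an inequality (2) involving some finite radius $r$. Then $s_r(\mu)$ lies outside the compact set $s_r(\mathcal R)$, so $\mathrm{val}(\Phi_{\mu,r})<0$. Corollary 5.3 gives the criterion.

*Block models.* The Markov property bounds covariances of local functions at distance $j$ by $C_f\theta^{j-2r}$ for $j>2r$, where $r$ is the radius of $f$. An eigenfunction has correlation of absolute value exactly $\theta^j$. By Lemma A.2, the process is Ramanujan exactly when $\theta\le b^{-1/2}$.

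*Lifts.* The process $\mu_H$ gives the root a uniform label. It then gives the children of each node a uniform arrangement of the labels that node still requires. It is invariant, and the two sides of an edge are independent given the labels of its endpoints.

On functions of the root label, $A$ acts as $H$. So $\lambda(H)>\lambda_*$ violates (2). Now suppose $\lambda(H)\le\lambda_*$. The maps $U$, $U^*$ and $J$ restrict to mean-zero functions of the label of a node and of the two labels of an edge. Lemma A.1 applies to these spaces.

Let $f$ have radius $r$, and let $v$ be at distance $j\ge2r+2$ from $o$. Let $e$ and $e'$ be the edges of the connecting path that leave the ball of $o$ and enter the ball of $v$. By conditional independence, we may replace $f(o)$ and $f(v)$ in the covariance by their centered conditional expectations $\phi(e)$ and $\phi'(e')$. With $i=j-2r-1$, invariance gives
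$$\mathrm{Cov}(f(o),f(v))=b^{-i}\,\mathbb E\big[\phi(e)(B^i\phi')(e)\big]=O_f\big((j+1)b^{-j/2}\big).$$
By Lemma A.2, $\mu_H$ is Ramanujan. ∎

**Bisection and cut (Corollary 5.5).** The matrices
$$H_\pm=\frac12\begin{pmatrix}d\pm m&d\mp m\\ d\mp m&d\pm m\end{pmatrix}$$
have nonnegative integer entries and nontrivial eigenvalue $\pm m$. Their processes are therefore Ramanujan. They satisfy $\Phi_{\rm bis}(\mu_{H_+})=\Phi_{\rm cut}(\mu_{H_-})=m$, which gives the lower bound.

For any $\mu\in\mathcal R$, put $\bar x=x-\mathbb Ex_o$. Then
$$\Phi_{\rm bis}(\mu)=\langle\bar x,A\bar x\rangle,\qquad\Phi_{\rm cut}(\mu)=-\langle\bar x,A\bar x\rangle-d(\mathbb Ex_o)^2.$$
Both are at most $\lambda_*\mathrm{Var}\,x_o\le\lambda_*$.

Suppose a maximizer attains $\lambda_*$. Then $\mathbb Ex_o=0$ and $\sum_{v\sim o}x_v=\pm\lambda_*x_o$ almost surely. The sum is an integer with the parity of $d$. Thus $2\sqrt{d-1}$ is an integer with that parity, which happens exactly when $d-1$ is an odd square.

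Conversely, for such $d$ we have $m=\lambda_*$. Every level is at most $\lambda(G_n)$, so Corollary 5.3 and Friedman's theorem give convergence in probability at each fixed level. ∎
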